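# A short proof of the central limit theorem for spectral statistics of a contracted random tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tests of Liu, Wang and Yao for high-dimensional tensor signals rest on a central limit theorem for the linear spectral statistics of a block matrix obtained by contracting a noise tensor. We give a short proof of this theorem for all orders $d\ge3$ at once. The matrix is written as a sum of deterministic matrices with independent coefficients. One approximate identity then gives the mean, the variance, the Gaussian limit and the absence of distant eigenvalues. The noise needs only four moments. We also correct the printed covariance function.

## 1 Introduction

Multiway data are often modelled as a low-rank signal observed in noise. For dimensions $n_1,\dots,n_d$ with sum $N$, the spiked tensor model [14, 9] reads
$$\mathbf T=\sum_{j=1}^R\beta_j\,x^{(j,1)}\otimes\cdots\otimes x^{(j,d)}+N^{-1/2}X.\tag{1.1}$$
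Here $x^{(1,s)},\dots,x^{(R,s)}$ are orthonormal in $\mathbb R^{n_s}$, and $X$ has i.i.d. standardized entries. A signal that is too weak to be recovered can still be tested for alignment with given unit vectors $a^{(s)}\in\mathbb R^{n_s}$.

For this purpose Liu, Wang and Yao [9] use the contraction operator $\Phi_d$ of [15]. The symmetric $N\times N$ matrix $\Phi_d(\mathbf T)$ has zero diagonal blocks, and its $(s,t)$ block is the contraction of $\mathbf T$ with all $a^{(r)}$, $r\ne s,t$. Under the null hypothesis it equals
$$M=N^{-1/2}\Phi_d(X).$$
The main theorem of [9] (Theorem 3.1 for $d=3$, Theorem 5.1 in general) is a central limit theorem (CLT) for the linear spectral statistics (LSS) $\operatorname{Tr}f(M)$, with explicit mean and variance.

All blocks of $M$ are built from the same variables, so the CLTs for independent entries [10, 8, 16] do not apply. For contractions of symmetric tensors, the limiting spectrum is studied in [2], and a CLT for Gaussian noise is given in [12]. For $M$, the only proof we know is that of [9]. It treats the mean, the covariance, tightness and the characteristic function by separate expansions, first for $d=3$ and then for general $d$. These rely on long enumerations of index patterns, a spectral gap analysis and a bound on extreme singular values.

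Our proof is shorter for four reasons.

1. The mean, the covariance and normality come from one identity, Proposition 3.1. No tightness argument is needed.
2. Concentration follows from the Efron–Stein inequality and a second-order resolvent identity. One degree count, Lemma C.2, handles all third- and fourth-order terms for every $d$.
3. Stability of the Dyson equation follows from a maximum principle, Lemma B.1.
4. The bound on $\|M\|$ is a consequence of the mean formula.

The general tools are borrowed. The cumulant expansion is that of [6], and the differential equation for the characteristic function is used as in [10]. Its combination with the Helffer–Sjöstrand formula follows [7, 8]. Excluding outliers through an expansion of the mean is an idea of [5]. The distinction between major and minor terms is taken from [9], and bounding such sums by operator norms is in the spirit of [11]. No result of [9] is used.

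Section 2 states the resolvent estimates, §3 the CLT and §4 its consequence for the alignment test. The proofs occupy Appendices A–F. The following notation is used throughout.

(i) The letters $r,s,t,u,v$ denote *modes*, that is, elements of $\{1,\dots,d\}$. For fixed $s$, the sum $\sum_t^*$ runs over $t\ne s$, and $\sum_{t,u}^*$ runs over ordered pairs with $s,t,u$ distinct. We set $S=\mathbf 1\mathbf 1^\top-I_d$.

(ii) We split $\{1,\dots,N\}$ into blocks $\mathcal I_s$ of size $n_s$, with coordinate projections $P_s$. We regard $a^{(s)}$ as a vector of $\mathbb R^N$ supported on $\mathcal I_s$, and put $a=\sum_sa^{(s)}=(a_i)_{i\le N}$.

(iii) $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

(iv) In estimates, $z,w$ are non-real points of an arbitrary fixed disc, and $\eta=\min(1,|\Im z|,|\Im w|)$, with $w$ omitted if absent. The symbol $O_*(\epsilon)$ means a deterministic bound $C\eta^{-K}\epsilon$. Here $K$ is an absolute constant, and $C$ does not depend on $N,z,w$ or any index. We write $o_*(1)$ for $O_*(\epsilon_N)$ with $\epsilon_N\to0$. By Cauchy's estimate, such bounds on analytic functions may be differentiated in $z$ or $w$.

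## 2 The resolvent of the matrix $M$

**Assumption 2.1.** The entries of $X$ are i.i.d. with a fixed real law of mean zero, variance one and finite fourth moment. Its third and fourth cumulants are $\kappa_3$ and $\kappa_4$.

**Assumption 2.2.** The order $d\ge3$ is fixed, and each ratio $c_s=n_s/N$ has a positive limit as $N\to\infty$. The unit vectors $a^{(s)}$ are deterministic and otherwise arbitrary.

The vector Dyson equation is
$$-\frac1{q_s(z)}=z+(Sg(z))_s,\qquad g_s=c_sq_s.\tag{2.1}$$
For $\Im z>0$ it has a unique solution with all $\Im q_s>0$. Moreover $q_s(z)=\int(x-z)^{-1}\nu_s(dx)$ for a symmetric probability measure $\nu_s$ on $[-2,2]$; see [1, Theorem 2.1]. This formula extends the solution to $\mathbb C\setminus[-2,2]$. Put $\nu=\sum_sc_s\nu_s$ and
$$D_s(z,w)=c_sq_s(z)q_s(w),\qquad D=\operatorname{diag}(D_s),\qquad \Pi=I_d-DS,$$
$$V(z,w)=\Pi^{-1}D=(D^{-1}-S)^{-1},\qquad W(z)=-\big(z+S\operatorname{diag}(g(z))S\big)^{-1}.$$
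Let $\mathcal J=[-1-\sqrt d,\,1+\sqrt d]$.

**Lemma 2.1.** *The symmetric matrices $V$ and $W$ exist and are analytic for $z,w\notin\mathcal J$. The quantities $1/g_s$, $V$ and $W$ are $O_*(1)$, and $g'(z)=V(z,z)\mathbf 1$.*

Write
$$Q(z)=(M-z)^{-1},\qquad \hat g_s=N^{-1}\operatorname{Tr}(P_sQ),\qquad \Delta_s=N(\hat g_s-g_s).$$

**Theorem 2.1 (Entrywise law).** *Under Assumptions 2.1 and 2.2, let*
$$Q_0=\sum_sq_s\big(P_s-a^{(s)}a^{(s)\top}\big)+\sum_{s,t}W_{st}\,a^{(s)}a^{(t)\top}.$$
*Then, uniformly over deterministic unit vectors $x,y\in\mathbb R^N$,*
$$\mathbb E|\Delta_s|^2=O_*(1),\qquad \mathbb E|x^\top(Q-Q_0)y|^2=O_*(N^{-1}).$$

The lemma is proved in Appendix B and the theorem in Appendix D.

## 3 CLT for linear spectral statistics of $M$

### 3.1 Main result

The statistic of interest is
$$G_N(f)=\operatorname{Tr}f(M)-N\int f\,d\nu.$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Let $f:\mathbb R\to\mathbb R$ be measurable, and suppose that it extends analytically to a connected complex neighbourhood of $\mathcal J$. With $\mu_N$ and $\mathcal C_N$ from (3.3), set*
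$$\xi_N=-\frac1{2\pi\mathrm i}\oint f(z)\mu_N(z)\,dz,\qquad \sigma_N^2=-\frac1{4\pi^2}\oint\!\!\oint f(z)f(w)\,\mathcal C_N(z,w)\,dz\,dw.$$
*The contours are positively oriented rectangles around $\mathcal J$, on and inside which $f$ is analytic. Then $\xi_N$ and $\sigma_N^2\ge0$ are bounded, and the following hold.*

*(i) $\mathbb E\,e^{\mathrm i\tau G_N(f)}-e^{\mathrm i\tau\xi_N-\tau^2\sigma_N^2/2}\to0$, locally uniformly in $\tau\in\mathbb R$.*

*(ii) Whenever the quotient is defined, that is, $\sigma_N\ne0$ for large $N$,*
$$\frac{G_N(f)-\xi_N}{\sigma_N}\xrightarrow{\ d\ }\mathcal N(0,1).$$

### 3.2 Mean and variance functions

The directions enter through
$$h_s(z)=\frac{q_s(z)}{\sqrt N}\sum_{i\in\mathcal I_s}a_i,\qquad \mathcal B_{stu}=\prod_{r\ne s,t,u}\ \sum_{i\in\mathcal I_r}a_i^3,\qquad \mathcal B_{st}=\prod_{r\ne s,t}\ \sum_{i\in\mathcal I_r}a_i^4.$$
Let $U_s(z,w)=\sum_t^*\mathcal B_{st}D_sD_t$, and define
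$$H_s(z)=\sum_t^*V_{st}(z,z)+\sum_{t,u}^*\big(g_tW_{su}+g_sW_{tu}-\kappa_3\mathcal B_{stu}h_sh_th_u\big)+\kappa_4U_s(z,z),\tag{3.1}$$
$$F_s(z,w)=2\sum_t^*V_{st}(z,w)+\kappa_4U_s(z,w).\tag{3.2}$$
The mean and covariance functions are
$$\mu_N(z)=\sum_s\frac{g_s'(z)}{g_s(z)}H_s(z),\qquad \mathcal C_N(z,w)=\sum_s\frac{g_s'(z)}{g_s(z)}\,\partial_wF_s(z,w).\tag{3.3}$$
By Lemma 2.1 both are analytic off $\mathcal J$ and are $O_*(1)$. As $z\to\infty$, we have $q_s\sim-1/z$, and the off-diagonal entries of $V(z,z)$ and $W(z)$ are $O(z^{-3})$. Hence
$$\mu_N(z)=O(z^{-4}).\tag{3.4}$$
Since $\partial_zD_s=(g_s'/g_s)D_s$ and $-\partial_z\log\det\Pi=\sum_s(g_s'/g_s)(SV)_{ss}$, we also have
$$\mathcal C_N=\partial_z\partial_w\Big\{-2\log\det\Pi+\kappa_4\sum_{s<t}\mathcal B_{st}D_sD_t\Big\}.\tag{3.5}$$
This form is familiar for Wigner-type matrices [13].

**Remark 3.1 (Comparison with [9]).** In [9] the noise has subexponential tails, and $f$ is analytic near an interval containing $[-2(d-1),2(d-1)]\supset\mathcal J$. Our hypotheses are therefore weaker.

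The matrices $\Pi,V,W$ are those of [9], and $H_s$ is its $M_{s,N}$. Lemma 2.1 gives $(g_s'/g_s)_s=\mathbf 1^\top\Pi(z,z)^{-1}\operatorname{diag}(q)$. Together with $\partial_wV=\Pi^{-1}(\partial_wD)(I_d+SV)$, it also shows that $\partial_wF_s$ is the $s$-th row sum of the matrix $\boldsymbol F_N$ of [9]. Thus (3.3) gives the formulas of [9], after three necessary corrections to the printed text.

(a) The Dyson equation uses the ratios $n_s/N$, not their limits. Otherwise the centering can fail even for $x^2$, because $\mathbb E\operatorname{Tr}M^2=N(1-\sum_sc_s^2)$.

(b) Sections 3.2 and 5.1 of [9] disagree in a few places when $d=3$. The coefficient of $\kappa_3$, the order of indices in $\mathcal V$ and the unconjugated arguments in $\mathcal U$ should be read from its §3.2. The matrix $\mathring{\boldsymbol V}$ should be read from its §5.1.

(c) The leading factor $\Pi(z_1,z_2)^{-1}$ of the covariance function should be $\Pi(z_1,z_1)^{-1}$. As printed, that function is not symmetric in $z_1,z_2$.

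### 3.3 Outline of the proof

We first work with real $f\in C_c^\infty(\mathbb R)$. Take an extension $\tilde f\in C_c^\infty(\mathbb C)$ with $\bar\partial\tilde f(w)=O(|\Im w|^{k_0})$. One choice is
$$\tilde f(x+\mathrm iy)=\vartheta(y)\sum_{k\le k_0}f^{(k)}(x)\frac{(\mathrm iy)^k}{k!},\tag{3.6}$$
where $\vartheta$ is a smooth cutoff equal to one near zero. Put $\gamma=\pi^{-1}\bar\partial\tilde f\,dx\,dy$. The Cauchy–Pompeiu (Helffer–Sjöstrand) formula $f(x)=\int(x-w)^{-1}\gamma(dw)$ gives
$$Y:=G_N(f)=\int\sum_s\Delta_s(w)\,\gamma(dw).\tag{3.7}$$
Only finitely many exponents $K$ occur below, and none depends on $k_0$. We fix $k_0$ larger than all of them, so that $O_*$ and $o_*$ estimates can be integrated against $\gamma$.

**Proposition 3.1.** *Let $\psi=e^{\mathrm i\tau Y}$. Uniformly for bounded real $\tau$,*
$$\mathbb E\Big[\psi\sum_s\Delta_s(z)\Big]=\Big\{\mu_N(z)+\mathrm i\tau\int\mathcal C_N(z,w)\,\gamma(dw)\Big\}\,\mathbb E\psi+o_*(1).$$

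To prove this, we expand $\mathbb E[\psi\operatorname{Tr}(P_sMQ)]$ in cumulants (Appendix C). At $\tau=0$ the expansion leads to Theorem 2.1 (Appendix D). We then replace its random coefficients by deterministic ones (Appendix E). Integrating Proposition 3.1 in $z$ gives the differential equation of a Gaussian characteristic function (Appendix F).

## 4 Test for tensor signal alignment

For $f(x)=x^2$, expansion at infinity in (2.1), (3.4) and (3.5) gives
$$\int x^2d\nu=1-\sum_sc_s^2,\qquad \xi_N=0,\qquad \sigma_N^2=4\sum_{s<t}c_sc_t(2+\kappa_4\mathcal B_{st}).\tag{4.1}$$
The test of [9] therefore needs no numerical integration.

**Proposition 4.1.** *In model (1.1), let $R$ and the $\beta_j$ be fixed. Let Assumptions 2.1 and 2.2 hold with $\kappa_4>-2$, and put*
$$\mathcal D=\sum_j\beta_j^2\sum_{s\ne t}\prod_{r\ne s,t}\langle x^{(j,r)},a^{(r)}\rangle^2.$$
*Then $\big(\|\Phi_d(\mathbf T)\|_F^2-N(1-\sum_sc_s^2)-\mathcal D\big)/\sigma_N\to\mathcal N(0,1)$ in distribution.*

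*Proof.* We have $\Phi_d(\mathbf T)=M+B$, where $B$ is deterministic and $\|B\|_F^2=\mathcal D=O(1)$. By Lemma A.1, $\mathbb E(\operatorname{Tr}MB)^2=O(N^{-1})$. Now apply Theorem 3.1 to $x^2$. ∎

## Appendix A. Basic settings

For $\alpha=(i_1,\dots,i_d)\in\mathcal I_1\times\dots\times\mathcal I_d$, put $\omega_\alpha^{st}=\prod_{r\ne s,t}a_{i_r}$. Then
$$M=\sum_\alpha X_\alpha A_\alpha,\qquad A_\alpha=N^{-1/2}\sum_{s\ne t}\omega_\alpha^{st}\,e_{i_s}e_{i_t}^\top.\tag{A.1}$$
The number $\delta_\alpha=N^{-1/2}\sum_{s\ne t}|\omega_\alpha^{st}|\le d^2N^{-1/2}$ bounds the trace norm of $A_\alpha$.

**Lemma A.1.** *For $k\ge2$ and every matrix $B$ (or vector, in the last bound),*
$$\sum_\alpha\delta_\alpha^k\le C_kN^{2-k/2},\qquad \sum_\alpha|\operatorname{Tr}A_\alpha B|^2\le\frac CN\|B\|_F^2,\qquad \sum_\alpha\|A_\alpha B\|_F^2\le C\|B\|_F^2.$$

*Proof.* Apply Cauchy–Schwarz to the sum over $(s,t)$. The weights $(\omega_\alpha^{st})^2$ sum to one over the indices other than $i_s,i_t$. Hence, with $k=2$, each of the three sums is at most $d^2N^{-1}\sum_{i,j\le N}$ of $1$, of $|B_{ji}|^2$ and of $\|e_j^\top B\|^2$, respectively. For $k>2$ use $\delta_\alpha\le d^2N^{-1/2}$. ∎

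**Lemma A.2.** *For deterministic $B$, $\operatorname{Var}\operatorname{Tr}(BQ)=O_*(\|B\|_F^2/N)$.*

*Proof.* Put $Z=\operatorname{Tr}(BQ)$ and $\tilde B=QBQ$. The Efron–Stein inequality [3, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_\alpha\mathbb E\operatorname{Var}_\alpha Z$, where $\operatorname{Var}_\alpha$ is the variance in $X_\alpha$ alone.

Replace $X_\alpha$ by an independent copy $X_\alpha+b$, and call the new resolvent $Q^\alpha$. By the resolvent identity, $Z$ changes by
$$-b\operatorname{Tr}(A_\alpha\tilde B)+b^2\operatorname{Tr}(A_\alpha Q^\alpha A_\alpha\tilde B).$$
The mean square of this change, over the copy, bounds $\operatorname{Var}_\alpha Z$. So on the event $|X_\alpha|\le2$,
$$\operatorname{Var}_\alpha Z\le C|\operatorname{Tr}A_\alpha\tilde B|^2+C\eta^{-2}N^{-1}\|A_\alpha\tilde B\|_F^2.$$
This event has probability at least $3/4$ and is independent of $\operatorname{Var}_\alpha Z$. Hence the inequality holds in expectation, with $4C/3$ in place of $C$. Sum over $\alpha$, using Lemma A.1 and $\|\tilde B\|_F\le\eta^{-2}\|B\|_F$. ∎

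Write $\partial_\alpha=\partial/\partial X_\alpha$.

**Lemma A.3.** *There is a sequence $\epsilon_N\to0$ with the following property. If $Z(X)$ is smooth and $|\partial_\alpha^kZ|\le\lambda\delta_\alpha^k$ everywhere for $0\le k\le4$, then*
$$\Big|\mathbb E[X_\alpha Z]-\mathbb E\Big[\partial_\alpha Z+\frac{\kappa_3}2\partial_\alpha^2Z+\frac{\kappa_4}6\partial_\alpha^3Z\Big]\Big|\le\epsilon_N\lambda\delta_\alpha^3.$$

*Proof.* Condition on the other variables. The left side vanishes for cubic polynomials in $X_\alpha$, so we may subtract from $Z$ its cubic Taylor polynomial at $0$. For $j\le3$, the $j$-th derivative of the remainder at $x$ is at most $2\lambda\delta_\alpha^3|x|^{3-j}\min(1,\delta_\alpha|x|)$. Take $\epsilon_N=C\,\mathbb E[(1+X_\alpha^4)\min(1,N^{-1/2}|X_\alpha|)]$. ∎

The derivatives we need are
$$\partial_\alpha^kQ=(-1)^kk!\,(QA_\alpha)^kQ,\qquad \partial_\alpha^kY=(-1)^k(k-1)!\int\partial_w\operatorname{Tr}\big[(A_\alpha Q(w))^k\big]\gamma(dw).\tag{A.2}$$
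In particular $\partial_\alpha^kQ=O_*(\delta_\alpha^k)$ and $\partial_\alpha^k\psi=O(\delta_\alpha^k)$ for $k\le4$.

## Appendix B. Properties of the vector Dyson equation

Call a pair $(m,y)\in(\mathbb C\setminus\{0\})^d\times(0,\infty)^d$ *admissible* if $c_sy_s\ge|m_s|^2(1+(Sy)_s)$ for all $s$.

**Lemma B.1.** *Let $(m,y)$ and $(\tilde m,\tilde y)$ be admissible. Put $D=\operatorname{diag}(m_s\tilde m_s/c_s)$ and $p_s=\sqrt{y_s\tilde y_s}$. Then*
$$|D_s|\,(1+(Sp)_s)\le p_s,\tag{B.1}$$
*and $D^{-1}-S$ has an inverse of $\ell^\infty$ operator norm at most $\max_sp_s$.*

*Proof.* Inequality (B.1) follows from Cauchy–Schwarz. Suppose $(D^{-1}-S)x=b$, and choose $s$ maximizing $\rho=|x_s|/p_s$. Then
$$\rho\,(1+(Sp)_s)\le|x_s/D_s|\le|b_s|+\rho\,(Sp)_s,$$
so $\rho\le\|b\|_\infty$. ∎

*Proof of Lemma 2.1.* Let $y_s=c_s\int|x-z|^{-2}\nu_s(dx)$, which equals $\Im g_s/\Im z$ for non-real $z$. The imaginary part of (2.1) shows that $(g(z),y)$ is admissible. By continuity this holds for all $z\notin[-2,2]$. Lemma B.1 now gives the claims on $V$. Equation (2.1) gives $1/g_s=O_*(1)$, and its derivative is $(D(z,z)^{-1}-S)g'=\mathbf 1$.

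The matrix $S\operatorname{diag}(\Im g)S$ is semidefinite with the sign of $\Im z$. So $W$ exists for non-real $z$, and $\|W\|\le1/\eta$. For real $z\notin\mathcal J$ it exists because
$$\|S\operatorname{diag}(g)S\|\le(d-1)\sum_t|g_t|\le\frac{d-1}{|z|-2}<|z|.\qquad∎$$

**Lemma B.2.** *Let $m=\mathbb E\hat g(z)$ and $\varrho_s=c_s+m_s(z+(Sm)_s)$. Then $m-g=O_*(\|\varrho\|_\infty)$.*

*Proof.* We have $|m_s|,|g_s|\le1/\eta$. So the claim is trivial unless $\|\varrho\|_\infty\le\epsilon\eta^2$, where $\epsilon$ is a small constant. In that case $|m_s|\ge\eta/C$, and $\varepsilon_s=-\varrho_s/m_s$ satisfies
$$|\varepsilon_s|\le\eta/2,\qquad -c_s/m_s=z+(Sm)_s+\varepsilon_s.$$
Taking imaginary parts shows that $(m,y)$ is admissible with $y_s=2\Im m_s/\Im z\in(0,2\eta^{-2}]$. Subtracting (2.1) gives $(D^{-1}-S)(m-g)=\varepsilon$ with $D=\operatorname{diag}(m_sg_s/c_s)$. Apply Lemma B.1. ∎

## Appendix C. Major and minor terms in the cumulant expansion

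Consider an expression that contains $k$ copies of $A_\alpha$, and expand each copy by (A.1). A term of the expansion selects $k$ ordered pairs of modes, which we regard as the edges of a loopless multigraph on $\{1,\dots,d\}$. The product of the $k$ weights is
$$\prod_ra_{i_r}^{\,k-\deg r}.\tag{C.1}$$

### C.1 Two factors

Put
$$\mathcal K[B]=\sum_\alpha A_\alpha BA_\alpha,\qquad L_t=\sum_{s\ne t}\Big(P_s+\sum_{u\ne s,t}a^{(s)}a^{(u)\top}\Big).$$

**Lemma C.1.** *For every matrix $B$,*
$$N\mathcal K[B]=\sum_t\operatorname{Tr}(P_tB)L_t+\sum_{s\ne t}P_sB^\top P_t+\sum_s\sum_{t,u}^*\big(a^{(t)\top}Ba^{(u)}\big)P_s+\mathcal R,\tag{C.2}$$
*where $\mathcal R$ has trace norm $O(\|B\|)$. For symmetric $B,\tilde B$,*
$$N\sum_\alpha\operatorname{Tr}(P_sA_\alpha B)\operatorname{Tr}(A_\alpha\tilde B)=2\sum_t^*\operatorname{Tr}(P_sBP_t\tilde B)+O(\|B\|\|\tilde B\|).\tag{C.3}$$

*Proof.* By (C.1), a mode of degree two is summed freely, a mode of degree one is contracted with $a^{(r)}$, and an isolated mode contributes $1$.

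The terms of $N\mathcal K[B]$ are $\sum_\alpha\omega_\alpha^{st}\omega_\alpha^{uv}B_{i_ti_u}e_{i_s}e_{i_v}^\top$. The three sums in (C.2) come from the cases $u=t$, $(u,v)=(s,t)$, and $v=s$ with $u\ne t$. Every other term is one of
$$P_sB^\top a^{(t)}a^{(v)\top},\qquad a^{(s)}a^{(u)\top}B^\top P_t,\qquad \big(a^{(t)\top}Ba^{(u)}\big)a^{(s)}a^{(v)\top}.$$
These have rank at most one and norm at most $\|B\|$.

The terms of (C.3) are $\sum_\alpha\omega_\alpha^{st}\omega_\alpha^{uv}B_{i_si_t}\tilde B_{i_ui_v}$. The two choices with $\{u,v\}=\{s,t\}$ give the main term. If the edges share exactly one mode $r$, the term is a bilinear form of $BP_r\tilde B$ in two unit vectors. If they are disjoint, it is a product of such forms of $B$ and $\tilde B$. ∎

### C.2 Three and four factors

Take a product of traces of the form $\operatorname{Tr}(A_\alpha B_1A_\alpha B_2\cdots A_\alpha B_j)$, with $k$ copies of $A_\alpha$ in all, and sum it over $\alpha$. The matrices $B_1,\dots,B_k$ do not depend on $\alpha$. Each term of the expansion has the form
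$$N^{-k/2}\sum_\alpha\ \prod_ra_{i_r}^{\,k-\deg r}\ \prod_{l=1}^k(B_l)_{i_{u_l}i_{v_l}},\tag{C.4}$$
where $u_1,v_1,\dots,u_k,v_k$ list the endpoints of the edges in some order. Call the term *major* if $u_l=v_l$ for all $l$ and the graph is a triangle ($k=3$) or four parallel edges ($k=4$).

**Lemma C.2.** *For $k\in\{3,4\}$, every term that is not major is $O(N^{-1/2}\prod_l\|B_l\|)$. If one of the traces contains a single $A_\alpha$, there is no major term.*

*Proof.* The second claim holds because the graph has no loops. For the first, let $\|B_l\|\le1$. The weight vector $(a_i^{k-\deg r})_{i\in\mathcal I_r}$ of a mode $r$ satisfies the following bounds.

| $\deg r$ | $k$ | $k-1$ | $\le k-2$ |
|---|---|---|---|
| $\ell^1$ norm | $N$ | $N^{1/2}$ | $1$ |
| $\ell^2$ norm | $N^{1/2}$ | $1$ | $1$ |

The term (C.4) is at most $N^{-k/2}$ times the product of the $\ell^1$ norms. The degrees are at most $k$ and sum to $2k$. So this bound is at most $N^{-1/2}$, unless the nonzero degrees are:

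- $(3,3)$, where it is $N^{1/2}$;
- $(3,2,1)$, $(2,2,2)$ or $(4,4)$, where it is $1$.

If $u_l=v_l$ for all $l$, then all degrees are even, and the exceptional terms are exactly the major ones.

Otherwise some $B_l$ links two modes $u\ne v$. Freeze all indices other than $i_u,i_v$. The factors involving both $i_u$ and $i_v$ form a Hadamard product of blocks of the $B_l$ or their transposes. It has norm at most one, being a submatrix of their Kronecker product. Factors involving only one of the two indices are bounded by one and can be absorbed into the weight vectors.

The sum over $i_u,i_v$ is thus a bilinear form, and we may use the $\ell^2$ norms at $u$ and $v$. This gains $N^{-1/2}$ at each of these two modes that has degree at least $k-1$. There are two gains for $(3,3)$, and at least one in the other exceptional cases. ∎

### C.3 The expansion

Alongside $\hat g_s$, introduce the random quantities
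$$\hat W_{st}=a^{(s)\top}Qa^{(t)},\qquad \hat h_s=N^{-1/2}\sum_{i\in\mathcal I_s}a_iQ_{ii},$$
$$\hat D_s=N^{-1}\sum_{i\in\mathcal I_s}Q_{ii}(z)Q_{ii}(w),\qquad \hat V_{st}=N^{-1}\operatorname{Tr}\big(P_sQ(z)P_tQ(w)\big).$$
Define $\hat U_s,\hat H_s,\hat F_s$ by putting hats on $g,W,h,D,V$ in §3.2. All these quantities are $O_*(1)$.

**Proposition C.1.** *Uniformly for bounded $\tau$,*
$$\mathbb E\big[\psi N\big(c_s+z\hat g_s+\hat g_s(S\hat g)_s\big)\big]=-\mathbb E\Big[\psi\Big(\hat H_s+\mathrm i\tau\int\partial_w\hat F_s\,\gamma(dw)\Big)\Big]+o_*(1).\tag{C.5}$$

*Proof.* Write $T_k=\operatorname{Tr}[P_s(A_\alpha Q(z))^k]$, so that $\partial_\alpha T_k=-kT_{k+1}$. Since $MQ=I+zQ$,
$$N(c_s+z\hat g_s)=\sum_\alpha X_\alpha T_1.$$
Apply Lemma A.3 to $Z=\psi T_1$ with $\lambda=O_*(\delta_\alpha)$. The total error is $O_*(\epsilon_N\sum_\alpha\delta_\alpha^4)=o_*(1)$.

*First derivatives.* We have $\partial_\alpha Z=\psi(-T_2+\mathrm i\tau T_1\partial_\alpha Y)$. Lemma C.1 and (A.2) give, up to $O_*(N^{-1})$,
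$$\sum_\alpha T_2=\operatorname{Tr}(P_s\mathcal K[Q]Q)\approx N\hat g_s(S\hat g)_s+\sum_t^*\hat V_{st}(z,z)+\sum_{t,u}^*\big(\hat g_t\hat W_{su}+\hat g_s\hat W_{tu}\big),$$
$$\sum_\alpha T_1\partial_\alpha Y\approx-2\int\sum_t^*\partial_w\hat V_{st}(z,w)\,\gamma(dw).$$

*Second and third derivatives.* Expand by the Leibniz rule. A product containing $T_1$ or $\partial_\alpha Y$ has a trace with a single $A_\alpha$. By Lemma C.2, applied under the integrals in (A.2), its sum over $\alpha$ is $O_*(N^{-1/2})$. The rest of $\frac{\kappa_3}2\partial_\alpha^2Z+\frac{\kappa_4}6\partial_\alpha^3Z$ is
$$\psi\Big(\kappa_3T_3-\kappa_4T_4-\frac{\kappa_4}2\,\mathrm i\tau\,T_2\,\partial_\alpha^2Y\Big).$$
In a major term each trace follows a closed walk. The walk is $s,t,u,s$ for $T_3$ and $s,t,s,t,s$ for $T_4$. In the last product it is $s,t,s$ for $T_2$, and either $s,t,s$ or $t,s,t$ for $\partial_\alpha^2Y$. Hence, up to $O_*(N^{-1/2})$,
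$$\sum_\alpha T_3\approx\sum_{t,u}^*\mathcal B_{stu}\hat h_s\hat h_t\hat h_u,\qquad \sum_\alpha T_4\approx\hat U_s(z,z),\qquad \sum_\alpha T_2\,\partial_\alpha^2Y\approx2\int\partial_w\hat U_s\,\gamma(dw).$$
Adding these contributions gives (C.5). ∎

## Appendix D. Entrywise law

*Proof of Theorem 2.1.* By Lemma A.2, $\operatorname{Var}\hat g_s=O_*(N^{-2})$. So (C.5) at $\tau=0$ shows that the vector $\varrho$ of Lemma B.2 is $O_*(N^{-1})$. That lemma gives $\mathbb E\Delta_s=O_*(1)$, and therefore $\mathbb E|\Delta_s|^2=O_*(1)$.

Next apply Lemma A.3 to $Z=x^\top A_\alpha Qy$ with $\lambda=O_*(\|A_\alpha x\|)$. The remainder is $O_*(\|A_\alpha x\|\delta_\alpha^3)$. The second and third derivatives are $O_*(N^{-1/2})\|A_\alpha x\|\|A_\alpha Qy\|$. By Cauchy–Schwarz and Lemma A.1, all of these sum to $O_*(N^{-1/2})$. Thus, in operator norm,
$$I+z\,\mathbb EQ=-\mathbb E\big[\mathcal K[Q]Q\big]+O_*(N^{-1/2})=-\Sigma\,\mathbb EQ+O_*(N^{-1/2}),\qquad \Sigma=\sum_tg_tL_t.$$
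The second equality uses (C.2) and the bound on $\Delta$.

On the span of the $a^{(s)}$, the matrix $\Sigma$ acts as $S\operatorname{diag}(g)S$. On the range of $P_s-a^{(s)}a^{(s)\top}$ it acts as the scalar $(Sg)_s$. Hence $-(z+\Sigma)^{-1}=Q_0=O_*(1)$, and $\mathbb EQ=Q_0+O_*(N^{-1/2})$. Lemma A.2 with $B=yx^\top$ finishes the proof. ∎

## Appendix E. Mean and covariance functions

*Proof of Proposition 3.1.* We first remove the hats on the right of (C.5).

The matrix $Q_0-\sum_sq_sP_s$ has Frobenius norm $O_*(1)$. So Theorem 2.1 gives
$$\mathbb E\sum_{i\in\mathcal I_s}|Q_{ii}-q_s|^2=O_*(1).$$
By this bound, Cauchy–Schwarz and Theorem 2.1, the quantities $\hat g,\hat W,\hat h,\hat D$ differ from $g,W,h,D$ by $o_*(1)$ in $L^1$. They are $O_*(1)$, so the same holds for polynomials in them.

The remaining quantity $\hat V$ enters (C.5) linearly, so it suffices to find $\mathbb E[\psi\hat V]$. Apply Lemma A.3 to
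$$Z=N^{-1}\psi\operatorname{Tr}\big(P_sA_\alpha Q(z)P_tQ(w)\big).$$
The higher derivatives and the remainders sum to $O_*(N^{-1}\sum_\alpha\delta_\alpha^3)=o_*(1)$. The terms with $\partial_\alpha\psi$ sum to $O_*(N^{-1})$, by Cauchy–Schwarz and the second bound of Lemma A.1. Differentiating the two resolvents produces $\mathcal K[Q(z)]$ and $\mathcal K[Q(z)P_tQ(w)]$, which we evaluate by (C.2). The result is
$$\mathbb E\big[\psi\big(1_{s=t}\,\hat g_s(w)+z\hat V_{st}\big)\big]=-\mathbb E\big[\psi\big((S\hat g(z))_s\hat V_{st}+\hat g_s(w)(S\hat V)_{st}\big)\big]+o_*(1).$$
Replace $\hat g$ by $g$, use (2.1) and divide by $g_s(w)$. This gives $(D^{-1}-S)\,\mathbb E[\psi\hat V]=I_d\,\mathbb E\psi+o_*(1)$, that is,
$$\mathbb E[\psi\hat V]=V\,\mathbb E\psi+o_*(1).$$
These estimates may be differentiated in $w$. So all hats can be removed on the right of (C.5).

On the left of (C.5), equation (2.1) gives
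$$N\big(c_s+z\hat g_s+\hat g_s(S\hat g)_s\big)=-g_s\big(V(z,z)^{-1}\Delta\big)_s+N^{-1}\Delta_s(S\Delta)_s.$$
The last term is $O_*(N^{-1})$ in $L^1$. Consequently
$$\mathbb E\big[\psi\,(V(z,z)^{-1}\Delta)_s\big]=\frac1{g_s}\Big(H_s+\mathrm i\tau\int\partial_wF_s\,\gamma(dw)\Big)\mathbb E\psi+o_*(1).$$
Multiply by $g_s'$ and sum over $s$, using $g'^\top V(z,z)^{-1}=\mathbf 1^\top$. ∎

## Appendix F. CLT for the LSS

### F.1 Characteristic function

*Proof of Theorem 3.1(i).* Let $0\le\chi\le1$ be a smooth cutoff equal to one near $\mathcal J$, with extension $\tilde\chi$ given by (3.6). Choose $\chi$ and $\vartheta$ so that $\tilde\chi$ is supported where $f$ is analytic. Then $\tilde\chi f$ is an extension of $\chi f$ as required in §3.3, and its measure $\gamma$ vanishes near $\mathcal J$. By Green's formula,
$$\int\phi\,d\gamma=-\frac1{2\pi\mathrm i}\oint f\phi\,dz\qquad\text{for every }\phi\text{ analytic off }\mathcal J.\tag{F.1}$$
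In particular $\xi_N$ and $\sigma_N^2$ are bounded. They are real by conjugation symmetry.

First take $f=1$ and $\tau=0$. Proposition 3.1, (F.1) and (3.4) give
$$\mathbb E\operatorname{Tr}(1-\chi)(M)=-\mathbb E\,G_N(\chi)=\frac1{2\pi\mathrm i}\oint\mu_N\,dz+o(1)=o(1).$$
The support of $\chi$ can be arbitrarily close to $\mathcal J$. So every neighbourhood of $\mathcal J$ contains the spectrum of $M$ with probability tending to one. For general $f$ we may therefore replace $G_N(f)$ by $Y=G_N(\chi f)$.

Let $\varphi(\tau)=\mathbb Ee^{\mathrm i\tau Y}$. By (3.7), Proposition 3.1 and (F.1),
$$\varphi'(\tau)=\mathrm i\int\mathbb E\Big[\psi\sum_s\Delta_s(z)\Big]\gamma(dz)=(\mathrm i\xi_N-\tau\sigma_N^2)\,\varphi(\tau)+o(1),$$
uniformly for bounded $\tau$. Thus $\varphi(\tau)e^{-\mathrm i\tau\xi_N+\tau^2\sigma_N^2/2}$ has derivative $o(1)$ and equals one at $\tau=0$. ∎

### F.2 Normalization

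Part (ii) follows at once from (i) when $\liminf\sigma_N>0$. This subsection serves only to remove that proviso, which [9] does not discuss.

A *path* is a sequence $p=(s_1,\dots,s_k)$ of modes with consecutive entries distinct. It is a *cycle* if also $s_k\ne s_1$. Put
$$q_p=\prod_jq_{s_j},\qquad c_p=\prod_jc_{s_j},\qquad \ell(\phi)=\frac1{2\pi\mathrm i}\oint f'\phi\,dz.$$
By (B.1), the series $-\log\det\Pi=\sum_k\operatorname{Tr}(DS)^k/k$ converges uniformly on the contours. Integrating (3.5) by parts gives
$$\sigma_N^2=\sum_{s<t}c_sc_t(2+\kappa_4\mathcal B_{st})\,\ell(q_sq_t)^2+\sum_{k\ge3}\frac2k\sum_{\substack{\text{cycles }p\\\text{of length }k}}c_p\,\ell(q_p)^2.$$
All terms are nonnegative, since $\ell(q_p)$ is real, $\kappa_4\ge-2$ and $0\le\mathcal B_{st}\le1$.

*Case 1: $f$ is not a polynomial of degree at most two.* We show that for every positive $c$, some cycle of length at least three has $\ell(q_p)\ne0$. The solution $q$ depends continuously on $c$, by Montel's theorem and uniqueness. So the claim at $\lim c$ gives $\liminf\sigma_N>0$.

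Suppose the claim fails, and let $c_1$ be the smallest ratio. Subtracting two of the equations (2.1) gives
$$q_s(1+c_sq_sq_t)=q_t(1+c_tq_sq_t).\tag{F.2}$$
Multiplying by $q_u$ with $u\ne s,t$ shows that $\ell(q_sq_u)=\ell(q_tq_u)$. So $\ell$ is constant on cycles of length two. Subtracting a quadratic from $f$ does not affect longer cycles, so we may assume that $\ell$ vanishes on all cycles and on $q_1$.

For $t\ne1$, (B.1) gives $|D_1D_t|<1$ at $(z,z)$, hence $|c_1q_1q_t|<1$. By (F.2), $q_1$ is then $q_t$ times a power series in $q_1q_t$ that converges uniformly on the contour. In a path $(1,\dots,u,1)$, substitute this series for the last factor, with $t\ne1,u$. The result is a series of cycles. Thus $\ell(q_p)=0$ for every path starting at $1$.

The span of these $q_p$ and the polynomials is stable under multiplication by $z$: apply $zq_s=-1-\sum_t^*c_tq_sq_t$ to the last factor. Hence $\int x^jf'(x)\,\nu_1(dx)=-\ell(z^jq_1)=0$ for all $j\ge0$, and $f'$ vanishes on the support of $\nu_1$.

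That support is infinite. Indeed, at an atom $x$ of $\nu_1$, the bound $|c_1q_1q_t|<1$ forces $q_t(x+\mathrm i0)=0$ for $t\ne1$, and then (2.1) gives $x=0$. Moreover $q_1=-1/z$ contradicts (2.1). So $f'\equiv0$, and the original $f$ had degree at most two, a contradiction.

*Case 2: $f$ has degree at most two.* Affine functions contribute nothing to $G_N$, $\xi_N$ or $\sigma_N$, so we may take $f=x^2$. By (4.1), $\liminf\sigma_N>0$ unless $\kappa_4=-2$, that is, unless the $X_\alpha$ are uniform random signs. In that case
$$G_N(f)=\sum_{\alpha,\beta}\Theta_{\alpha\beta}X_\alpha X_\beta,\qquad \Theta=\frac2N\sum_{s<t}\Theta^{st}.$$
Here $\Theta^{st}_{\alpha\beta}=\omega_\alpha^{st}\omega_\beta^{st}$ if $\alpha\ne\beta$ agree in the modes $s,t$, and it is zero otherwise.

The matrix $\Theta^{st}$ is a direct sum of $n_sn_t$ blocks, each of squared Frobenius norm $1-\mathcal B_{st}=O(\sigma_N^2)$. For distinct pairs, direct summation gives
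$$0\le\operatorname{Tr}(\Theta^{st}\Theta^{uv})\le N\Big(1-\prod_{r\ne s,t,u,v}\ \sum_{i\in\mathcal I_r}a_i^4\Big)\le N(1-\mathcal B_{st}).$$
Therefore $\operatorname{Var}G_N(f)=2\|\Theta\|_F^2=\sigma_N^2(1+O(N^{-1}))$ and $\|\Theta\|=O(\sigma_N/N)$. By [4, Proposition 3.1], a standardized quadratic form in random signs, with symmetric matrix $\Theta$ of zero diagonal, is within $C\|\Theta\|/\|\Theta\|_F$ of $\mathcal N(0,1)$ in Wasserstein distance. This completes the proof of Theorem 3.1. ∎

## References

[1] O. Ajanki, L. Erdős and T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261 (2019). arXiv:1506.05095.

[2] B. Au and J. Garza-Vargas. Spectral asymptotics for contracted tensor ensembles. *Electron. J. Probab.* 28 (2023).

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[4] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36 (2008), 1584–1610.

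[5] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* 162 (2005).

[6] A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37 (1996).

[7] B. Landon and P. Sosoe. Applications of mesoscopic CLTs in random matrix theory. arXiv:1811.05915.

[8] Y. Li and Y. Xu. On fluctuations of global and mesoscopic linear eigenvalue statistics of generalized Wigner matrices. arXiv:2001.08725.

[9] R. Liu, Z. Wang and J. Yao. Alignment and matching tests for high-dimensional tensor signals by tensor contraction. arXiv:2411.01732.

[10] A. Lytova and L. Pastur. Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* 37 (2009).

[11] J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262 (2012).

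[12] S. S. Mukherjee and H. Talukdar. Spectra of contractions of the Gaussian Orthogonal Tensor Ensemble. arXiv:2505.10555.

[13] V. Riabov. Mesoscopic eigenvalue statistics for Wigner-type matrices. arXiv:2301.01712.

[14] E. Richard and A. Montanari. A statistical model for tensor PCA. *Advances in Neural Information Processing Systems* 27 (2014).

[15] M. E. A. Seddik, M. Guillaud and R. Couillet. When random tensors meet random matrices. *Ann. Appl. Probab.* 34 (2024).

[16] Z. Wang and J. Yao. Central limit theorem for linear spectral statistics of block-Wigner-type matrices. arXiv:2110.12171.
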